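# Artificial Bugs for Public Crowdsearch with Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersbach, Pitsuwan and Blieske showed that a bug bounty designer who knows the cost of search never needs more than one artificial bug. We determine what is possible in their public (large-crowd) program when this cost is unknown. Suppose that a single searcher finds each real (organic) bug with probability at most $1/4$. If the budget covers a quarter of the organic bugs' expected value, one artificial bug per organic bug secures $3/4$ of the informed designer's payoff at every cost. Even with one organic bug, neither more artificial bugs nor randomization improves on $3/4$. With a slack budget, the best worst-case guarantee of a deterministic design with $K\ge1$ artificial bugs is $\Theta(\Lambda^{-1/(3K)})$, where $\Lambda$ bounds the ratio between the discovery probabilities of organic bugs. For randomized designs with $L$ organic and $K\le L$ artificial bugs, and no bound on that ratio, it lies between $3K/(4L)$ and $K/L$.

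## 1 Introduction

How much does an organization lose if it must announce a bug bounty program without knowing what search costs the crowd? Gersbach, Pitsuwan and Blieske (2024), henceforth GPB, propose planting artificial bugs and rewarding their discovery. They prove that one such bug achieves everything that many can. They also show that, in a public program, the optimal design depends on the cost distribution through a single number: the lowest cost in the population. We ask how far these results can be strengthened by removing that last piece of information.

The underlying model is due to Gersbach, Mamageishvili and Pitsuwan (2023), and builds on the binary-participation contests of Ghosh and Kleinberg (2016). The closest work on unknown costs is Bergemann, Heumann and Morris (2025), whose ratio criterion we adopt. They show that a buyer with isoelastic utility does best by paying a seller a constant share of that utility. Their seller equates marginal payment with marginal cost. Our crowd enters until the average payment equals the cost, and a constant share guarantees nothing. For related approaches to regulation and pricing, see Guo and Shmaya (2025) and Cohen, Perakis and Pindyck (2021).

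We show that artificial bugs can largely replace knowledge of the cost, but that a single one cannot. Assume that each organic bug has discovery probability at most $1/4$ per searcher, and that the budget is slack. We obtain three main results for the public program.

First, give every organic bug a *twin*: an artificial bug that is four times as likely to be found and whose prize is a quarter of the original's expected value. This design earns at least $3/4$ of the informed optimum at every cost. No larger constant holds for all systems, even with randomization.

Second, we find the worst-case guarantee of deterministic designs with $K$ artificial bugs, up to absolute constants. In particular, over all systems with at most $L$ organic bugs, it is $3/4$ for $K\ge L$ and zero for $K<L$.

Third, randomization replaces this jump by a guarantee of order $K/L$ for $K\le L$.

Section 2 states the model. Section 3 finds the optimal guarantee, also for tighter budgets, and Section 4 studies the number of artificial bugs. Section 5 gives an example, Section 6 considers richer prize rules, and Section 7 concludes. The appendix contains the proofs.

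## 2 The Model

We use the public program of GPB. A *system* has $L$ potential organic bugs. Bug $l$ exists with probability $\mu_l\in(0,1]$ and is worth $w_l>0$ to the designer. If it exists, each searcher finds it independently with probability $q_l\in(0,1]$. Following GPB, we call $q_l$ its *complexity*, so a larger number means an easier bug. Write $a_l=w_l\mu_l$, $A=\sum_l a_l$, and $q_{\max}=\max_l q_l$.

A *menu* $M$ specifies prizes $v_l\ge0$ for the organic bugs, together with finitely many artificial bugs with prizes $v_{a,k}\ge0$ and complexities $q_{a,k}\in(0,1]$. The prizes sum to at most the budget $\bar v\in(0,\infty]$. Each prize goes to a uniformly chosen finder of its bug.

Agents draw private search costs from a distribution whose support starts at $c>0$. In the large-crowd limit, the number of searchers is Poisson with some mean $\kappa$, called *participation*. The expected value found and the expected payout are

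$$
V(\kappa)=\sum_l a_l(1-e^{-q_l\kappa}),\qquad
R(\kappa)=\sum_l v_l\mu_l(1-e^{-q_l\kappa})+\sum_k v_{a,k}(1-e^{-q_{a,k}\kappa}).
$$

Equilibrium participation $\kappa_M(c)$ is the positive solution of $R(\kappa)=c\kappa$ if $R'(0)>c$, and zero otherwise. The designer's payoff is

$$
U_M(c)=V(\kappa)-R(\kappa)=V(\kappa)-c\kappa\quad\text{at }\kappa=\kappa_M(c).
$$

This is the limit described in Lemma 5 and Corollary 1 of GPB, and we take it as our model.

A designer who knows $c$ obtains $W(c)=\sup_M U_M(c)$. This is at most

$$
S(c)=\max_{\kappa\ge0}\,\{V(\kappa)-c\kappa\}.
$$

Any $\kappa>0$ is induced by a single artificial bug with complexity $1$ and prize

$$
\frac{c\kappa}{1-e^{-\kappa}}. \tag{1}
$$

At the maximizer defining $S(c)$, we have $c\kappa\le V(\kappa)\le A(1-e^{-\kappa})$. Hence $W=S$ whenever $\bar v\ge A$.

Our one change to the model is that the designer knows the system but not $c$. She may use a *lottery* over menus, whose outcome is announced before agents decide whether to search.

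**Definition 1.** A menu *guarantees* $\rho$ if $U_M(c)\ge\rho W(c)$ for every $c>0$. A lottery guarantees $\rho$ if $\mathbb E[U_M(c)]\ge\rho W(c)$ for every $c>0$.

For example, suppose $\bar v\ge A$ and consider a constant share, $R=sV$. If $s\ge1$, the designer never gains. If $s<1$, nobody searches when $sV'(0)<c<V'(0)$, although $W(c)>0$. No constant share has a positive guarantee.

## 3 The Optimal Guarantee

We first construct a menu and then show that it cannot be improved in general. Finally, we check its performance in finite crowds.

### 3.1 Twin Menus

For $b\in(0,1)$, define

$$
V_b(\kappa)=bV(\kappa/b),\qquad \varphi(b)=(1-b)\min\{1,4b\}.
$$

The function $\varphi$ attains its maximum, $3/4$, at $b=1/4$.

**Lemma 1.** *Let $0<b\le b'<1$. If a menu satisfies $V_b\le R\le V_{b'}$ pointwise, then $U_M(c)\ge\min\{\varphi(b),\varphi(b')\}\,S(c)$ for every $c>0$.*

Under the payout $V_b$, participation is exactly the fraction $b$ of the level at which the designer would break even. That level depends on $c$, but the fraction does not. The lemma bounds the loss from operating at a fixed fraction.

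The *twin menu* $T_b$ has no organic prizes. For each $l$, it inserts an artificial bug with complexity $q_l/b$ and prize $ba_l$. Its payout is $V_b$, and its prizes sum to $bA$.

**Theorem 1.** *If $b<1$ and $q_{\max}\le b\le\bar v/A$, then $T_b$ is feasible and guarantees $\varphi(b)$. In particular, if $q_{\max}\le1/4$ and $\bar v\ge A/4$, then $L$ artificial bugs guarantee $3/4$.*

As in GPB, a bug that is found benefits the designer even if it carries no prize.

### 3.2 Tightness

With one organic bug, a single twin is optimal among menus of any size.

**Theorem 2.** *Let $L=1$, $q=q_1<1$ and $\bar v>qA$. Let $b^*$ be the point of $[q,\bar v/A]$ closest to $1/4$. No menu guarantees more than $\varphi(b^*)$. If $q\le1/4$, no lottery does either.*

The optimal guarantee of a menu in this setting is therefore

$$
\begin{cases}
3/4 & \text{if } q\le 1/4\le\bar v/A,\\
4(\bar v/A)(1-\bar v/A) & \text{if } \bar v/A<1/4,\\
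1-q & \text{if } q>1/4.
\end{cases}
$$

The bound comes from two conflicting requirements. When search is cheap, almost all prizes are paid, so they should be small. When search is barely worthwhile, the reward per searcher must start at $V'(0)$ and fall slowly, which requires large prizes.

### 3.3 Verification

Now let there be $n$ agents. Their costs are drawn independently from a continuous distribution $F$ that is strictly increasing on an interval support with lower end $c>0$. Consider symmetric equilibria, as in GPB. Let $U_n$ be the payoff of $T_b$, and let $W_n$ be the optimal payoff of a designer who knows $n$ and $F$.

**Theorem 3.** *Under the assumptions of Theorem 1, for $n\ge3$ and $n>bA/c$,*

$$
U_n\ge\varphi(b)W_n-bA\left(1-\frac{c}{F^{-1}(bA/(nc))}\right).
$$

The last term tends to zero for each fixed $F$, though not uniformly in $F$. The menu itself depends on neither $n$ nor $F$.

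## 4 The Number of Artificial Bugs

Throughout this section, $q_{\max}\le1/4$ and the budget is *slack*, meaning $\bar v\ge2\sum_l w_l$. The negative results hold for every $\bar v\ge A$, including an unlimited budget.

### 4.1 Deterministic Menus

The *spread* of a system is $q_{\max}/\min_l q_l$.

**Theorem 4.** *Let $K\ge1$, $\Lambda\ge1$ and $\gamma=\Lambda^{1/K}$.*

*(i) Every system with spread at most $\Lambda$ has a menu with at most $K$ artificial bugs that guarantees*

$$
\max\left\{1-\frac{\gamma}{4},\ \frac{\gamma^{-1/3}}{5200}\right\}.
$$

*(ii) There is a system with $K+1$ organic bugs and spread $\Lambda$ in which no menu with at most $K$ artificial bugs guarantees $120\,\gamma^{-1/3}$.*

The worst-case guarantee is thus $\Theta(\Lambda^{-1/(3K)})$, with absolute constants that we have not optimized. For any fixed target in $(0,3/4)$, the worst-case number of artificial bugs needed grows as $\Theta(\log\Lambda)$.

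The exponent has a simple explanation. Take an organic bug with no twin nearby, and normalize its expected value and complexity to one. Consider a cost at which the margin on searching for it is a small multiple of $\rho$. A guarantee of $\rho$ requires participation of order at least $\rho^2$. Prizes on much easier bugs can total only about $1/\gamma$, so they provide at most about $1/(\gamma\rho^2)$ per searcher. Unless this is of order $\rho$, the remaining prizes must give away too much of the bug's value. Hence $\rho^3$ is at most of order $1/\gamma$.

To attain this order, we group bugs of similar complexity. In each group, we pay slightly less than full value for the harder bugs and slightly more for the easier ones. One artificial bug near a weighted median balances the two adjustments.

**Corollary 1.** *The largest guarantee attainable in every system with at most $L$ organic bugs, using a menu with at most $K$ artificial bugs, is $3/4$ if $K\ge L$ and $0$ if $K<L$.*

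### 4.2 Lotteries

A designer with too few artificial bugs can choose at random which organic bugs receive twins. In the worst case, this is within a factor of $3/4$ of the best she can do.

**Theorem 5.** *Let $0\le K\le L$ be integers.*

*(i) Every system with $L$ organic bugs has a lottery over menus with $K$ artificial bugs that guarantees $3K/(4L)$.*

*(ii) For every $\varepsilon>0$, there is a system with $L$ organic bugs in which no lottery with at most $K$ artificial bugs in expectation guarantees more than $K/L+\varepsilon$.*

## 5 Numerical Example

Take one organic bug with $w=1000$, $\mu=0.4$ and $q=0.1$, and a slack budget. Its twin has complexity $0.4$ and prize $100$.

We compare the twin with two menus that are optimal when $c=10$. One offers only an organic prize of about $462$. The other offers only a prize of about $139$ for an artificial bug of complexity $1$. The table shows rounded payoffs.

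| Lowest cost $c$ | 1 | 4 | 10 | 20 | 30 | 40 |
|---|---:|---:|---:|---:|---:|---:|
| Informed optimum | 353 | 268 | 161 | 61 | 14 | 0 |
| Twin | 300 | 267 | 152 | 52 | 11 | 0 |
| Organic prize only | 215 | 213 | 161 | 0 | 0 | 0 |
| Artificial bug of complexity 1 | 261 | 249 | 161 | 61 | 10 | −20 |

When costs are higher than anticipated, the organic prize stops attracting searchers, and the easiest artificial bug eventually loses money. The twin avoids both failures.

## 6 Other Prize Rules

One might hope to pass $3/4$ by going beyond GPB's menus, for instance by also rewarding duplicate reports. Little can be gained as long as the expected payout does not fall when participation rises.

**Theorem 6.** *Let $L=1$ and $\bar v\ge A$. Let $R:[0,\infty)\to[0,\infty)$ be any nondecreasing function. For each $c>0$, let $\kappa(c)$ be any solution of $R(\kappa)=c\kappa$. Then $V(\kappa(c))-c\kappa(c)<0.81\,W(c)$ for some $c$.*

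Our bounds do not cover nonmonotone rules, such as paying marginal contributions. Nor do they cover mechanisms that elicit costs or learn them over time.

## 7 Conclusion

When the lowest search cost is known, many designs are optimal and one artificial bug is enough. When it is unknown, both the complexity and the number of artificial bugs matter, even if the budget is unlimited.

The ratio criterion gives full weight to costs at which the informed payoff is small, and the negative results in Theorems 2, 4 and 5 use such costs. An additive criterion could lead to different designs. The exact worst-case guarantee of lotteries with $0<K<L$ also remains open.

## Appendix A: Proofs

Write $\sigma_l=a_lq_l$ and

$$
g(x)=\frac{1-e^{-x}}{x}=\int_0^1e^{-ux}\,du,\qquad g(0)=1.
$$

Then $g$ is decreasing, $V(\kappa)/\kappa=\sum_l\sigma_lg(q_l\kappa)$, and $V_b(\kappa)/\kappa=\sum_l\sigma_lg(q_l\kappa/b)$.

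By *the units of bug $l$* we mean that participation is measured by $x=q_l\kappa$ and money in multiples of $a_l$. A complexity $q$ becomes $q/q_l$, and a cost $c$ becomes $c/\sigma_l$. Payoff ratios do not change.

**Proof of Lemma 1.** The hypothesis implies $R'(0)=V'(0)$. If $c\ge V'(0)$, both sides of the claimed inequality are zero.

Otherwise, let $z>0$ solve $V(z)=cz$. The decreasing function $V_b(\kappa)/\kappa$ equals $c$ at $\kappa=bz$, and likewise for $b'$. Hence $bz\le\kappa_M(c)\le b'z$.

Put $D(t)=V(tz)-ctz$. This function is concave, $D''$ is nondecreasing, $D(0)=D(1)=0$, and $S(c)=\max_{[0,1]}D$. By concavity, it suffices to show

$$
D(b)\ge\varphi(b)D(t)\qquad\text{for all }b,t\in(0,1). \tag{2}
$$

If $t\le b$, concavity gives $D(b)\ge\frac{1-b}{1-t}D(t)\ge(1-b)D(t)$.

For $t\ge b$, apply the Hermite–Genocchi formula (see de Boor, 2005) to the divided difference of $D$ at $0,t,1$. It gives

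$$
\frac{D(t)}{t(1-t)}=-\iint_{u,v\ge0,\ u+v\le1}D''(u+vt)\,du\,dv.
$$

The right side is nonincreasing in $t$. Therefore

$$
D(b)\ge\frac{b(1-b)}{t(1-t)}D(t)\ge4b(1-b)D(t).
$$

The two cases prove (2). ∎

**Proof of Theorem 1.** The complexities $q_l/b$ are at most $1$, and the prizes sum to $bA\le\bar v$. Apply Lemma 1 with $b'=b$ and use $W\le S$. ∎

**Proof of Theorem 2.** As $c\uparrow qA$, the participation that attains $S(c)$ tends to zero. The prize (1) then tends to $qA<\bar v$, so $W=S$ near this limit.

Now use the units of the organic bug. Then $V(x)=1-e^{-x}$ and $S(c)=1-c+c\ln c$ for $c<1$. It follows that

$$
W(1-\delta)=\delta^2/2+O(\delta^3).
$$

Moreover, $W(c)\to1$ as $c\downarrow0$, since an arbitrarily small prize induces unbounded participation in this limit.

Fix a menu and write $R(x)=\sum_jp_j(1-e^{-t_jx})$. Set

$$
P=\sum_jp_j\le\bar v/A,\qquad m_1=\sum_jp_jt_j,\qquad m_2=\sum_jp_jt_j^2.
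$$

As $c\downarrow0$, the payoff tends to $1-P$, unless $R=0$, in which case it is zero.

Next take $c=1-\delta$ with $\delta\downarrow0$. There are three cases.

- If $m_1<1$, participation and payoff are eventually zero.
- If $m_1>1$, participation tends to some $x_0>0$, and the payoff tends to $V(x_0)-x_0<0$.
- If $m_1=1$, then $R(x)/x=1-m_2x/2+O(x^2)$. With $u=1/m_2$, participation is $2u\delta+O(\delta^2)$ and the payoff is $2u(1-u)\delta^2+O(\delta^3)$. The Cauchy–Schwarz inequality $m_1^2\le Pm_2$ gives $u\le P$.

Set $u=0$ in the first two cases. Every menu then has a number $u\in[0,P]$ with

$$
\limsup_{c\uparrow1}\frac{U_M(c)}{W(c)}\le4u(1-u),\qquad
\limsup_{c\downarrow0}\frac{U_M(c)}{W(c)}\le1-P\le1-u. \tag{3}
$$

Observe that

$$
\tfrac13\cdot4u(1-u)+\tfrac23(1-u)=\tfrac34-\tfrac43\left(u-\tfrac14\right)^2\le\tfrac34.
$$

As in Yao (1977), we average over inputs. Give weight $1/3$ to the payoff ratio at cost $1-1/i$ and weight $2/3$ to the ratio at cost $1/i$, and let $i\to\infty$. All ratios are at most $1$, so the reverse Fatou lemma shows that no lottery guarantees more than $3/4$.

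If $\bar v/A<1/4$, then $u\le b^*<1/4$. The first bound in (3) is at most $\varphi(b^*)$ for every menu, and the reverse Fatou lemma again covers lotteries.

Finally, let $q>1/4$. A menu with a positive guarantee must have $m_1=1$. Since $t_j\le1/q$, this implies $P\ge q$. The second bound in (3) is then at most $1-q=\varphi(b^*)$. ∎

**Proof of Theorem 3.** For $y\ge0$, define

$$
V^{(n)}(y)=\sum_la_l\left(1-\max\{1-q_ly,0\}^n\right).
$$

If each agent searches with probability $p$, the expected value found is $V^{(n)}(p)$, and the expected payout of $T_b$ is $bV^{(n)}(p/b)$. For $n\ge3$, the function $V^{(n)}$ is concave and has a continuous, nondecreasing second derivative.

Any menu that induces search probability $y>0$ pays at least $nyF^{-1}(y)$ in expectation. If $c\ge\sum_l\sigma_l$, it follows that $W_n=0=U_n$.

Otherwise, the equilibrium search probability $p$ under $T_b$ is positive. Since $npc\le bA$, we have $p\le bA/(nc)<1$. The agent with cost $c_n=F^{-1}(p)$ is indifferent, so

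$$
npc_n=bV^{(n)}(p/b).
$$

The proof of (2), with $z=p/b$ and cost $nc_n$, now gives $U_n\ge\varphi(b)S_n$, where $S_n=\max_{y\ge0}\{V^{(n)}(y)-nc_ny\}$.

An informed designer who induces $y\ge p$ earns at most $S_n$. If she induces $y<p$, she earns at most

$$
V^{(n)}(y)-ncy\le S_n+np(c_n-c)\le S_n+bA(1-c/c_n).
$$

The theorem follows from $\varphi(b)\le1$ and $c_n\le F^{-1}(bA/(nc))$. ∎

The proof of Theorem 4 uses two properties of $g$. Let

$$
d(x,x')=\left|\frac1{1+x}-\frac1{1+x'}\right|=\frac{|x-x'|}{(1+x)(1+x')}.
$$

**Lemma A.1.**

*(i) For $x,x'\ge0$, we have $\frac12d(x,x')\le|g(x)-g(x')|\le3d(x,x')$.*

*(ii) For $0<x\le X$ and $0<t\le1$,*

$$
\frac{1-g(tx)}{1-g(tX)}\le\frac{1-g(x)}{1-g(X)}.
$$

**Proof of Lemma A.1.** We have

$$
-g'(x)=\int_0^1ue^{-ux}\,du=\frac{1-(1+x)e^{-x}}{x^2}.
$$

This is at most $\min\{1/2,x^{-2}\}\le3/(1+x)^2$. Since $e^x\ge1+x+x^2/2$, it is at least $1/(2+2x+x^2)\ge1/(2(1+x)^2)$. Integrating proves (i).

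For (ii), it suffices to show that $1-g$ has nonincreasing elasticity, where the elasticity of a positive function $f$ is $xf'(x)/f(x)$. Integration from zero preserves this property. Indeed, the reciprocal of the elasticity of $\int_0^xf$ is

$$
\int_0^1\frac{f(ux)}{f(x)}\,du,
$$

and the integrand is nondecreasing in $x$ when $f$ has nonincreasing elasticity. Starting from $e^{-x}$ and integrating twice gives $x-1+e^{-x}=x(1-g(x))$. Dividing by $x$ only subtracts $1$ from the elasticity. ∎

**Proof of Theorem 4(i).** Partition the organic bugs into at most $K$ groups, each with spread at most $\gamma$. The inequalities $V_b\le R\le V_{b'}$ add across groups. We may therefore consider a single group and use one artificial bug, provided $b$ and $b'$ depend only on $\gamma$.

*The first bound.* We may assume $\gamma<4$. Let $q_0$ be the smallest complexity in the group. Offer only an artificial bug with complexity $4q_0$ and prize $\sum_l\sigma_l/(4q_0)\le\sum_la_l$. Since $q_l/\gamma\le q_0\le q_l$, we have $V_{1/4}\le R\le V_{\gamma/4}$. Lemma 1 gives the guarantee $1-\gamma/4$.

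*The second bound: construction.* Put

$$
b=\tfrac12\gamma^{-1/3},\qquad \epsilon=b/72,\qquad \tau=\epsilon/36,\qquad b'=1/(1+\tau).
$$

Let $m$ be a median of the $q_l$ under the weights $\sigma_l$. Thus the bugs with $q_l\le m$, and those with $q_l\ge m$, each carry at least half of the weight.

Set $v_l=(1-\epsilon)w_l$ if $q_l\le2m$, and $v_l=(1+\epsilon)w_l$ otherwise. Add an artificial bug with complexity $2m$ and prize

$$
\frac{\epsilon}{2m}\left(\sum_{q_l\le2m}\sigma_l-\sum_{q_l>2m}\sigma_l\right).
$$

This prize lies between $0$ and $\epsilon\sum_la_l$, so the menu is feasible.

Fix $\kappa>0$ and write $x_l=q_l\kappa$ and $y=m\kappa$. Then

$$
\frac{V(\kappa)-R(\kappa)}{\kappa}=\epsilon\Delta,\qquad\text{where }\Delta=\sum_l\sigma_l\,|g(x_l)-g(2y)|. \tag{4}
$$

*The inequality $R\ge V_b$.* Let $\psi(x)=g(x)-g(x/b)$. Lemma A.1(i) and $b\le1/2$ give

$$
\psi(x)\ge\frac{x}{4(1+x)(b+x)}.
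$$

Take $0<x\le y\le x'\le\gamma x$, and put $Z=x'/((1+x)(1+x'))$. Then

$$
\psi(x)+\psi(x')\ge\frac Z4\left(\frac{x}{b+x}+\frac1{b+x'}\right)\ge\frac{bZ}{6}.
$$

To see the last inequality, note that if $x\ge b^2$, the first fraction is at least $2b/3$. Otherwise $x'\le\gamma b^2\le1/b$, and the second fraction is at least $2b/3$.

The points $x$, $x'$ and $2y$ all lie in $[x,2x']$, and $g(x)-g(2x')\le3d(x,2x')\le6Z$. Consequently,

$$
|g(x)-g(2y)|+|g(x')-g(2y)|\le12Z\le\frac{72}{b}\bigl(\psi(x)+\psi(x')\bigr).
$$

Split the weights into two equal halves, one on points $x_l\le y$ and one on points $x_l\ge y$, dividing the weight at the median if necessary. Average the last inequality with $x$ drawn from the first half and $x'$ from the second. This gives

$$
\epsilon\Delta\le\sum_l\sigma_l\psi(x_l)=\frac{V(\kappa)-V_b(\kappa)}{\kappa}.
$$

By (4), $R\ge V_b$.

*The inequality $R\le V_{b'}$.* Let $j(x)=x/(1+x)^2$. Both $d(x,2x)$ and $d(x,x/2)$ are at least $j(x)/2$. Hence $j(x_l)\le2d(x_l,2y)$ whenever $x_l\le y$ or $x_l\ge4y$.

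Now let $y<x_l<4y$. Since $j(sx)\le\max\{s,1/s\}\,j(x)$ for $s>0$, every $i$ with $x_i\le y$ satisfies

$$
j(x_l)\le2j(2y)\le4d(y,2y)\le4d(x_i,2y).
$$

The bugs with $y<x_l<4y$ carry at most half of the weight, and those with $x_i\le y$ carry at least half. Summing over all bugs therefore gives

$$
\sum_l\sigma_lj(x_l)\le6\sum_l\sigma_ld(x_l,2y)\le12\Delta.
$$

Lemma A.1(i) also gives $g(x)-g((1+\tau)x)\le3\tau j(x)$. Thus

$$
\frac{V(\kappa)-V_{b'}(\kappa)}{\kappa}\le36\tau\Delta=\epsilon\Delta.
$$

By (4), $R\le V_{b'}$.

Finally, $\varphi(b)\ge b$ and $\varphi(b')=b/(2592+b)\ge b/2600$. Lemma 1 yields the guarantee $\gamma^{-1/3}/5200$. ∎

The negative results in Theorems 4 and 5 share a decomposition. Suppose that no bug, organic or artificial, has complexity in $(q_l,Gq_l)$, where $G>1$. In the units of bug $l$, write

$$
R(x)=x\,r(x)+R_1(x).
$$

Here $r$ is a nonnegative combination of functions $g(tx)$ with $t\le1$, and $R_1$ collects the bugs with complexity at least $G$. In particular, $r$ is nonincreasing. Put $B=\lim_{x\to\infty}R_1(x)$. Then

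$$
(1-e^{-Gx})B\le R_1(x)\le B. \tag{5}
$$

If $x>0$ is the participation at cost $c$, it follows that

$$
r(x)\ge c-B/x. \tag{6}
$$

**Proof of Theorem 4(ii).** For $l=1,\dots,K+1$, let $q_l=\gamma^{1-l}/4$ and $a_l=1/q_l$. Suppose that a menu with at most $K$ artificial bugs guarantees $\rho=120\gamma^{-1/3}$. Necessarily $\rho\le1$. Put $\delta=\rho/300$ and $\eta=2/\gamma$. Then

$$
\gamma\ge120^3,\qquad\gamma\rho\delta^2=19.2,\qquad\eta\le\rho\delta^2/8.
$$

The $K+1$ intervals $(q_l,\gamma q_l)$ are disjoint, so one of them contains no bug's complexity. Use the units of that bug $l$ and the decomposition above with $G=\gamma$.

Let $h=K+1-l$ be the number of harder organic bugs. The easier bugs have total value at most $\eta$. The harder ones contribute between $hx-x^2/\gamma$ and $hx$ to $V(x)$. Thus

$$
1-e^{-x}+hx-x^2/\gamma\le V(x)\le\eta+1-e^{-x}+hx. \tag{7}
$$

In particular, $V(x)\ge(h+1)x-x^2$ and $V(x)\ge hx-x^2/\gamma$. For $0<u<1$, this implies

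$$
W(h+1-u)\ge u^2/4,\qquad\text{and}\qquad W(h-u)\ge\gamma u^2/4\ \text{ if }h\ge1. \tag{8}
$$

*Step 1: the cost $h+1-\delta$.* By (7) and (8), participation $x$ satisfies $\rho\delta^2/4\le\eta+\delta x$. Hence $x\ge\rho\delta/8$, and (6) gives

$$
r(0)\ge h+1-\delta-\frac{8B}{\rho\delta}. \tag{9}
$$

*Step 2: the cost $h-\delta$.* If $h\ge1$, participation satisfies $4.8=\rho\gamma\delta^2/4\le\eta+1+\delta x$. Hence $x\ge1/\delta$, and (6) gives

$$
r(1/\delta)\ge h-\delta-B\delta. \tag{10}
$$

For $h=0$, inequality (10) is trivial.

*Step 3: bounding $B$.* Every $x>0$ is the participation at cost $R(x)/x$. Since payoffs are nonnegative, $R\le V$ everywhere. Evaluate this at $x=1/\gamma\le1/\delta$. By (5), (7) and (10),

$$
(1-e^{-1})B+\frac{h-\delta-B\delta}{\gamma}\le\frac{h+3}{\gamma}.
$$

It follows that $B\le5/\gamma$. Substituting into (9) and (10) gives

$$
r(0)\ge h+1-4\delta,\qquad r(1/\delta)\ge h-4\delta. \tag{11}
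$$

*Step 4: the cost $h+1/2$.* By (8), the payoff must be at least $\rho/16$. By (7), it is at most $\eta+1-x/2$, so participation satisfies $0<x\le3$. Put

$$
\lambda=\frac{1-g(x)}{1-g(1/\delta)}\in(0,1).
$$

Since $g(1/\delta)\le\delta$, we have $\lambda\le1-g(x)+2\delta$. Lemma A.1(ii) says that $g(tx)\ge1-\lambda+\lambda g(t/\delta)$ for $t\le1$. Summing over the terms of $r$ and using (11),

$$
r(x)\ge(1-\lambda)r(0)+\lambda r(1/\delta)\ge h+1-\lambda-4\delta\ge h+g(x)-6\delta.
$$

By (7), the payoff therefore satisfies

$$
V(x)-R(x)\le\eta+6\delta x\le\eta+0.06\rho<\rho/16.
$$

This is a contradiction. ∎

**Proof of Corollary 1.** For $K\ge L$, combine Theorems 1 and 2. For $1\le K<L$, let $\Lambda\to\infty$ in Theorem 4(ii). For $K=0$, take one organic bug. Every menu is then a constant share and has no positive guarantee. The menu with no prizes always guarantees $0$. ∎

**Proof of Theorem 5(i).** Choose a set $J$ of $K$ organic bugs uniformly at random. Give each bug in $J$ its twin from $T_{1/4}$ and no organic prize. For every other bug, set $v_l=w_l$. This menu is feasible and satisfies $V_{1/4}\le R\le V$.

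If $c\ge V'(0)$, all payoffs are zero. Otherwise, let $z>0$ solve $V(z)=cz$. Participation is at least $z/4$, and the payoff at participation $\kappa$ is $\sum_{l\in J}H_l(\kappa)$, where

$$
H_l(\kappa)=a_l(1-e^{-q_l\kappa})-\tfrac14a_l(1-e^{-4q_l\kappa}).
$$

Each $H_l$ is nondecreasing. By Lemma 1, the expected payoff is therefore at least

$$
\frac KL\sum_lH_l(z/4)=\frac KL\,U_{T_{1/4}}(c)\ge\frac{3K}{4L}W(c).\qquad∎
$$

**Proof of Theorem 5(ii).** Choose $\theta\in(0,1)$ and a positive integer $N$ with $\theta+2/N\le\varepsilon$. Define

$$
\delta_1=1/4,\qquad\delta_{i+1}=\theta\delta_i^2/40,\qquad T=32/(\theta\delta_N^2),\qquad\eta=2/T.
$$

Consider the system with $a_l=T^l$ and $q_l=T^{-2l}$. In the units of any bug $l$,

$$
1-e^{-x}\le V(x)\le1-e^{-x}+\eta(1+x).
$$

In particular, $W(1-\delta)\ge\delta^2/2$ for $0<\delta<1$. Also, $4\eta\le\theta\delta_i^2/4$ for every $i\le N$.

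Fix a menu with no artificial bug whose complexity lies in $(q_l,T^2q_l)$, and use the decomposition with $G=T^2$. Call $\delta\in\{\delta_1,\dots,\delta_N\}$ *good* if $U_M(1-\delta)\ge\theta W(1-\delta)$. We claim that at most two of these numbers are good.

Let $\delta$ be good, with participation $x$. The payoff is positive and at most $1+\eta-(1-\delta-\eta)x$, so $x\le3$. On this range, $1-e^{-x}\le2x/(2+x)\le x-x^2/5$. Hence

$$
\theta\delta^2/2\le\delta x-x^2/5+4\eta,
$$

which implies

$$
\theta\delta/4\le x\le5\delta. \tag{12}
$$

Suppose that $\delta>\delta'>\delta''$ are all good, with participations $x,x',x''$. Since $T^2x''\ge1$, inequalities (5) and (12) give

$$
B/2\le R(x'')=(1-\delta'')x''\le5\delta''.
$$

Applying (6) and (12) at $x'$, and using $\delta''\le\theta(\delta')^2/40$, we obtain

$$
r(0)\ge1-\delta'-\frac{40\delta''}{\theta\delta'}\ge1-2\delta'.
$$

Since $g(tx)\ge g(x)$ for $t\le1$, this gives $R(x)\ge(1-2\delta')(1-e^{-x})$. Using $\delta'\le\theta\delta^2/40$,

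$$
U_M(1-\delta)\le2\delta'x+4\eta\le10\delta'\delta+\theta\delta^2/4<\theta\delta^2/2.
$$

This contradicts the goodness of $\delta$ and proves the claim.

Return to the original units, and average $U_M(c)/W(c)$ over the $LN$ costs $c=\sigma_l(1-\delta_i)$. A menu with $k$ artificial bugs occupies at most $k$ of the disjoint intervals $(q_l,T^2q_l)$. Every ratio is at most $1$, so the claim bounds the average by $k/L+\theta+2/N$. Taking expectations over the lottery shows that, at one of these costs, its expected ratio is at most $K/L+\varepsilon$. ∎

**Proof of Theorem 6.** Use the units of the organic bug, and suppose that the payoff is always at least $0.81W(c)$. At $c=2/5$, it must be at least

$$
0.81\left(\tfrac35+\tfrac25\ln\tfrac25\right)>0.189.
$$

The concave function $1-e^{-x}-2x/5$ is below $0.189$ at both $x=0.475$ and $x=1.6$, and its maximizer lies between them. Participation $x_0$ at this cost therefore lies in $(0.475,1.6)$. In particular, $R(x_0)=2x_0/5>0.19$.

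As $c\downarrow0$, we have $W(c)\to1$. For small $c$, the payoff thus exceeds $0.8$, which requires participation above $\ln5>1.6$. Since $R$ is nondecreasing, the payoff is then at most $1-R(x_0)$. This is a constant below $0.81$, which contradicts $0.81W(c)\to0.81$. ∎
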